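# When Does the Centroid Win? Matching Bounds for the Black-Hole Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

The Black-Hole Attack of Li et al. poisons a vector database by inserting vectors at its centroid. Their main theorem gives a sufficient condition for the centroid of $n$ Gaussian embeddings to be the nearest neighbor of a stored vector. The condition requires $\log n$ to be at most a constant times the effective dimension. We replace it by matching upper and lower bounds. For Gaussian embeddings, we give an explicit exponent $\mathcal E$ such that the failure probability lies between $C^{-1}(2+\mathcal E)^{-5}e^{-\mathcal E}$ and $e^{-\mathcal E}$, for every covariance and every $n\ge3$, with $C$ universal. We then show that one spectral rate function governs the critical value of $\log n$ for all log-concave embeddings, up to universal factors. Above the critical size, no single injected vector captures a substantial fraction of the corpus, even if it is chosen with full knowledge of the data. For eigenvalues $1/k$ in dimension $d$, the earlier condition reaches $n=\exp(O(\log^2d))$, whereas the true threshold is $\exp(\Theta(\sqrt d))$.

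## 1 Introduction

A vector database answers a query by returning the stored embeddings nearest to it. An entry that is near to almost everything can therefore take over retrieval. Li et al. [1] showed that the centroid of the corpus often behaves in this way. They call the effect *centrality-driven hubness*, and their Black-Hole Attack exploits it.

Their explanation is a theorem on Gaussian data. It says that the centroid wins when the corpus is small relative to the effective dimension of the covariance. It gives no information when that condition fails, when the data are not Gaussian, or when the attacker picks a better location. We address the question left open: *How large must a corpus be before it has no black hole?*

The effective dimension turns out to be the wrong parameter. A few large eigenvalues can make it small. However, a neighbor can at best match a query perfectly in those few directions, and the remaining directions may still keep it farther away than the centroid. The correct quantities are log-determinants, which depend on the whole spectrum.

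**Example 1.1.** The following comparisons are derived in Sections 4 and 5. The failure probability $\delta$ is fixed.

| Covariance | The condition of [1] requires | This paper |
|---|---|---|
| $I_d$, Gaussian | $\log n\le(0.0625+o(1))d$ | threshold at $\log n=(0.1225\ldots+o(1))d$ |
| $I_{384}$, Gaussian, $\delta=0.01$ | $n<2500$ | $n\le4\times10^{16}$ suffices |
| eigenvalues $1,\frac12,\dots,\frac1d$ | $\log n=O(\log^2d)$ | threshold at $\log n=\Theta(\sqrt d)$ for every log-concave law |

Our contributions are these.

1. We determine the Gaussian failure probability up to a polynomial in its logarithm, uniformly in all parameters. The upper bound implies the theorem of [1] (Theorem 4.1).
2. We prove a guarantee for every log-concave law that goes beyond the effective dimension (Theorem 5.1(a)). It extends to mixtures without a separation assumption (Corollary 5.4).
3. We prove a matching converse against an arbitrary, data-dependent injected vector (Theorem 5.1(b)).

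## 2 Background and Existing Results

**R1: Centrality-driven hubness.** Let $x_1,\dots,x_n$ be i.i.d. $\mathcal N(\mu,\Sigma)$ with centroid $c$. Put $m_1=\operatorname{tr}\Sigma$, $m_2=\operatorname{tr}\Sigma^2$, $L=\|\Sigma\|_{\rm op}$, $t_1=\log(2/\delta)$ and $t_2=\log(2(n-1)/\delta)$. Theorem 5.3 of [1] states that if

$$2\big(m_1-2\sqrt{m_2t_2}\big)>\Big(1-\frac1n\Big)\big(m_1+2\sqrt{m_2t_1}+2Lt_1\big),\tag{1}$$

then $\|x_1-c\|<\min_{j\ne1}\|x_1-x_j\|$ with probability at least $1-\delta$. Condition (1) forces $t_2<(1+1/n)^2m_1^2/(16m_2)$.

The link between centrality and hubs was studied by Radovanović et al. [2], and adversarial hubs by Zhang et al. [3]. More recent work considers admission-time defenses [4] and the relation between embedding geometry and poisoning [5]. We know of no earlier converse to the theorem of [1].

**R2: Random codebooks.** A random corpus is a random codebook for lossy compression. Our function $R$ is the Gaussian case of the mismatched-codebook rate function surveyed by Dembo and Kontoyiannis [6]. In particular, the isotropic constant in Example 1.1 can be computed from that theory. Zhou, Tan and Motani [7] obtain ensemble-tight exponents for Gaussian codebooks. These results are asymptotic and concern stationary or memoryless sources at a fixed distortion. Here the spectrum is arbitrary, the radius depends on the whole sample, and the bounds are uniform. We borrow Gallager's $\rho$-bound [8], and the method of tilting followed by a local estimate from Bahadur and Ranga Rao [9].

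**R3: Log-concave measures.** A law is log-concave if it has a log-concave density on its affine hull. The class contains Gaussians, uniform laws on convex bodies and products of exponentials. It is closed under linear maps and independent sums. We use three results on a centered log-concave vector $Z\in\mathbb R^m$ with covariance $\Gamma\succ0$.

- Letwin [10, Theorem 1.2] (see also Chen and Klartag [11]): for every symmetric $A$,
$$\operatorname{Var}(Z^\top AZ)\le8\operatorname{tr}\big((A\Gamma)^2\big).\tag{2}$$
- Brazitikos and Milman [12, (5.10) with $D=4$], combined with $1-e^{-x}\ge x-x^2/2$:
$$\log\mathbb Ee^{-\|Z\|^2/2}\le-\tfrac12\operatorname{tr}\Gamma+\operatorname{tr}\Gamma^2.\tag{3}$$
With a larger constant, this also follows from (2) and Kook and Vempala [13, Theorem 2.2].
- The slicing theorem of Klartag and Lehec [14]: for a universal $C$, the density $f_Z$ satisfies
$$\sup f_Z\le C^m(\det\Gamma)^{-1/2}.\tag{4}$$

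Inserting (2) and (3) into the proof of [1] gives a log-concave statement, but only for $\log n\lesssim m_1^2/m_2$. Our Gaussian results do not depend on these recent theorems.

## 3 Threat Model and Overview

**Attacker's Goal.** A vector $v$ *captures* $x_i$ if $\|x_i-v\|<\min_{j\ne i}\|x_i-x_j\|$ in the Euclidean norm. Copies of $v$ then fill the whole neighbor list of $x_i$. The attacker wants to capture as many stored vectors as possible.

**Attacker's Capabilities.** In our guarantees the attacker uses the sample centroid. In Theorem 5.1(b) the attacker may inspect the corpus and choose any one location.

**Definition 3.1.**

- The vectors $x_1,\dots,x_n$, with $n\ge3$, are i.i.d. with covariance $\Sigma\ne0$ and centroid $c$. After translating, rotating and discarding null directions, the mean is zero and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)\succ0$. Put $N=n-1$ and $d_{\rm eff}=m_1^2/m_2$.
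- The *failure probability* and the *best capture fraction* are
$$F_n=\Pr(c\text{ does not capture }x_1),\qquad H_n=\mathbb E\max_v\frac{\#\{i:v\text{ captures }x_i\}}n.$$
By symmetry, $H_n\ge1-F_n$.
- For a parameter $t\ge0$, write
$$u_k=t\lambda_k,\qquad w_k=\frac{u_k}{1+u_k},\qquad\phi(t)=\sum_k\log(1+u_k).$$

Throughout, $C$ is a positive universal constant that may change from line to line.

**Overview.** Section 4 bounds $F_n$ by a two-parameter exponential moment. It then shows that, after the optimal change of measure, a suitable failure event has inverse-polynomial probability. Section 5 replaces Gaussian integrals by two determinant estimates for $\mathbb Ee^{-t\|X-Y\|^2/2}$. The lower estimate needs no log-concavity, so it applies to the law conditioned on being isolated.

## 4 Theoretical Analysis of Gaussian Embeddings

Put $\theta=1-1/n$, $b=\sqrt{1-2/n}$ and $h_k=(\theta^2u_k-w_k)/b^2$. Define

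$$G(\rho,t)=\frac12\sum_k\Big[\rho\log(1+u_k)+\log(1-\rho h_k)\Big]-\rho\log N,$$

with $G=-\infty$ if some $\rho h_k\ge1$. The *failure exponent* is

$$\mathcal E=\sup_{0\le\rho\le1,\ t\ge0}G(\rho,t)\ \ge0.$$

**Theorem 4.1.** *For Gaussian embeddings, every $\Sigma\ne0$ and every $n\ge3$,*

$$\frac{e^{-\mathcal E}}{C(2+\mathcal E)^5}\le F_n\le e^{-\mathcal E}.$$

*Moreover, condition (1) implies $e^{-\mathcal E}\le\delta/2$.*

*Proof.* We say that a law has density at least $\kappa$ on a set if it dominates $\kappa$ times Lebesgue measure there. The following lemma is proved in Appendix A.

**Lemma 4.2 (Local lower bound).** *Let $\zeta_1,\dots,\zeta_d\in\mathbb R^2$ be independent and centered, with identity covariance. Suppose that each has $\mathbb E\|\zeta_k\|^3\le1/\kappa$ and density at least $\kappa$ on $[-\kappa,\kappa]^2$. Let $A_k$ be $2\times2$ matrices with $\sum_kA_kA_k^\top=I_2$. Then $\sum_kA_k\zeta_k$ has density at least $\kappa'$ on the disc of radius $\kappa'$ about zero, where $\kappa'>0$ depends only on $\kappa$.*

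**Step 1 (reduction to one competitor).** Let $\bar x=N^{-1}\sum_{j\ge2}x_j$. Define $g$ and $z_2,\dots,z_n$ by

$$x_1-\bar x=\theta^{-1/2}\Sigma^{1/2}g,\qquad x_j-\bar x=b\,\theta^{-1/2}\Sigma^{1/2}z_j.$$

Each of these is a standard Gaussian vector, and $g$ is independent of $(z_j)_j$. Distinct $z_j$ have cross-covariance $-I_d/(N-1)$. For $t>0$, set

$$S(g,z)=\frac12\sum_ku_k\Big[\frac{\theta^2g_k^2}{b^2}-\Big(z_k-\frac{g_k}b\Big)^2\Big].$$

Since $x_1-c=\theta(x_1-\bar x)$,

$$S(g,z_j)=\frac{t\theta}{2b^2}\big(\|x_1-c\|^2-\|x_1-x_j\|^2\big).$$

Failure is therefore the union of the $N$ events $\{S(g,z_j)\ge0\}$. Let $p=p(g)$ be their common probability given $g$.

Gaussian hypercontractivity [15] states that jointly Gaussian standard vectors with cross-covariance $\chi I_d$ satisfy $\Pr(z\in A,z'\in A)\le\Pr(z\in A)^{2/(1+|\chi|)}$. Thus any two of our events intersect with conditional probability at most $p^{2-2/N}$. For $p>0$, the second moment inequality gives

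$$\Pr(\text{failure}\mid g)\ge\frac{(Np)^2}{Np+N^2p^{2-2/N}}=\frac1{(Np)^{-1}+N^{2/N}(Np)^{-2/N}}.$$

We have $N^{2/N}<3$ and $2/N\le1$. Together with the union bound, this yields

$$\tfrac14\,\mathbb E\min(1,Np)\le F_n\le\mathbb E\min(1,Np).\tag{5}$$

**Step 2 (upper bound).** Let $P$ be the law of $(g,z)=(g,z_2)$. Integrating over $z$ gives

$$T:=\log\big(N\,\mathbb E[e^S\mid g]\big)=\log N-\tfrac12\phi(t)+\tfrac12\sum_kh_kg_k^2.$$

For $0\le\rho\le1$ we have $\min(1,Np)\le\min(1,e^T)\le e^{\rho T}$. Also $\mathbb Ee^{\rho T}=e^{-G(\rho,t)}$. Hence $F_n\le e^{-\mathcal E}$.

**Step 3 (the optimal change of measure).** Put $U=T-S$. When $G(\rho,t)$ is finite, define a probability measure $Q$ by

$$\frac{dQ}{dP}=e^{G+\rho T}\cdot Ne^{-U}.$$

The first factor is the density ratio of $g$, and the second is the conditional density ratio of $z$ given $g$. Write $\bar T=\mathbb E_QT$. Since $S$ is linear in $t$, differentiation gives $\partial_\rho G=-\bar T$ and $t\,\partial_tG=-\rho\,\mathbb E_QS$.

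We claim that some $\rho\in[0,1]$ and $t>0$ satisfy

$$G(\rho,t)=\mathcal E,\qquad\mathbb E_QS=0,\qquad\rho\bar T=\min(0,\bar T).\tag{6}$$

To see this, consider

$$G_0(t)=\partial_\rho G(0,t)=-\mathbb E_PT=\tfrac12\sum_k[\log(1+u_k)-h_k]-\log N.$$

Jensen's inequality gives $G\le\rho G_0$. Moreover $G_0'(0)>0$, and $G_0(t)\to-\infty$ as $t\to\infty$. In particular, $\mathcal E$ is finite.

- If $\mathcal E>0$, the set $\{G\ge\mathcal E/2\}$ is compact and avoids $\rho=0$ and $t=0$. At a maximizer, $\partial_tG=0$ and $\partial_\rho G\ge0$, with equality if $\rho<1$. This gives (6).
- If $\mathcal E=0$, then $G_0\le0$ everywhere. Take $\rho=0$ and a maximizer $t>0$ of $G_0$. Then $\mathbb E_QS=-tG_0'(t)=0$ and $\bar T=-G_0(t)\ge0$, which again gives (6).

Fix these parameters. The variables $T'=T-\bar T$ and $U'=U-\bar T$ are centered under $Q$, and $S=T'-U'$. Since $Np=\mathbb E_Q[e^U\mathbf 1_{S\ge0}\mid g]$, inequality (5) gives

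$$F_n\ge\tfrac14e^{-\mathcal E}\,\mathbb E_Q\big[e^{-\rho T}\min(1,e^U)\mathbf 1_{S\ge0}\big].$$

By (6), $e^{-\rho\bar T}\min(1,e^{\bar T})=1$. Consequently,

$$F_n\ge\frac{e^{-\mathcal E}}{4e^2}\;Q\big(-1\le U'\le T',\ \rho T'\le1\big).\tag{7}$$

**Step 4 (variance estimates).** Put $s_k=(1-\rho h_k)^{-1/2}$. Completing squares shows that, under $Q$,

$$g_k=s_k\xi_k,\qquad z_k=w_kg_k/b+\sqrt{1-w_k}\,\xi_k',$$

where all the $\xi_k,\xi_k'$ are independent standard normals. The logarithm of the conditional density ratio is

$$\log N-U=\tfrac12\sum_k\big[\log(1+u_k)+z_k^2-\xi_k'^2\big].\tag{8}$$

Define $\zeta_k=(\zeta_{k1},\zeta_{k2})$ by

$$\zeta_{k1}=\frac{\xi_k^2-1}{\sqrt2},\qquad\gamma_k\zeta_{k2}=\frac{w_ks_k\sqrt{1-w_k}}b\,\xi_k\xi_k'-\frac{w_k}2(\xi_k'^2-1),$$

where $\gamma_k=\big(w_k^2s_k^2(1-w_k)/b^2+w_k^2/2\big)^{1/2}$. The $\zeta_k$ are independent and centered, with identity covariance. In terms of them,

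$$T'=\sum_k\frac{h_ks_k^2}{\sqrt2}\zeta_{k1},\qquad U'=-\sum_k\Big[\frac{w_k^2s_k^2}{\sqrt2\,b^2}\zeta_{k1}+\gamma_k\zeta_{k2}\Big].\tag{9}$$

Let $\sigma_T,\sigma_U$ be the standard deviations of $T',U'$. Put $B=2+\mathcal E$ and $\omega=\sum_kw_k^2$.

The relative entropy of the law of $g$ under $Q$, with respect to its law under $P$, is

$$\tfrac12\sum_k(s_k^2-1-\log s_k^2)=\mathcal E+\min(0,\bar T).$$

It is nonnegative, so $\bar T\ge-\mathcal E$. It is also at most $\mathcal E$. For $y>0$, the quantity $y-1-\log y$ is at least $y/2-1$ and at least $(y-1)^2/(2\max(1,y))$. Hence

$$s_k^2\le4B,\qquad\rho^2\sigma_T^2=\tfrac12\sum_k(s_k^2-1)^2\le8B^2.\tag{10}$$

From (9), (10) and $b^2\ge1/3$,

$$\omega/2\le\sum_k\gamma_k^2\le\sigma_U^2\le CB^2\omega.\tag{11}$$

We next show that

$$\sigma_U\le CB^3\max(1,\sigma_T).\tag{12}$$

Suppose first that $n<196B$. Taking expectations in (8) gives

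$$\log N-\bar T\ge\tfrac12\sum_k[-\log(1-w_k)-w_k]\ge\omega/4.$$

Thus $\omega\le CB$, and (12) follows from (11).

Suppose now that $n\ge196B$. The identity $\mathbb E_QS=0$ and (10) give

$$\sum_kw_k=\sum_k\frac{u_ks_k^2}{b^2}\big[\theta^2-(1-w_k)^2\big]\le24B\sum_ku_kw_k.$$

Let $I=\{k:u_k>1/(48B)\}$. Indices outside $I$ contribute at most $\frac12\sum_kw_k$ to the right side. Therefore $\sum_kw_k\le48B\sum_Iu_kw_k$.

For $k\in I$ we have $w_k\ge1/(49B)$, so $1-\theta^2\le2/n\le w_k/2$. It follows that

$$h_k=\frac{u_k\,(w_k-(1-\theta^2))}{b^2}\ge\frac{u_kw_k}2\ge\frac1{CB^2},\qquad s_k\ge1.$$

Thus

$$\omega\le\sum_kw_k\le96B\sum_Ih_k\le CB^3\sum_Ih_k^2\le CB^3\sigma_T^2,$$

and (12) again follows from (11).

**Step 5 (lower bound).** We check that the $\zeta_k$ satisfy Lemma 4.2 with a universal $\kappa$. Each is the image of a standard Gaussian pair under a map

$$(\xi,\xi')\mapsto\Big(\frac{\xi^2-1}{\sqrt2},\ \alpha\xi\xi'-\beta\frac{\xi'^2-1}{\sqrt2}\Big),\qquad\alpha,\beta\ge0,\quad\alpha^2+\beta^2=1.$$

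Its third moment is uniformly bounded. By the intermediate value theorem, the map vanishes at some $(1,y)$ with $y\in[-1,0]$. Its Jacobian there is triangular, with diagonal entries $\sqrt2$ and $\sqrt{\alpha^2+2\beta^2}\ge1$. Near this point, the first and second derivatives are uniformly bounded and the Gaussian density is uniformly positive. The inverse function theorem gives the density bound, uniformly in $\alpha,\beta$.

Put $\tilde U=U'/\sigma_U$ and $\tilde T=T'/\sigma_T$, taking $\tilde T=\zeta_{11}$ if $\sigma_T=0$. Let $\Gamma$ be the covariance of $(\tilde T,\tilde U)$, and let $\chi$ be its off-diagonal entry. Since $\tilde T$ involves only the $\zeta_{k1}$, (9) and (11) give

$$1-\chi^2\ge\sum_k\gamma_k^2/\sigma_U^2\ge1/(CB^2).$$

Hence $\Gamma\succeq I_2/(CB^2)$, and $\det\Gamma\le1$. Apply Lemma 4.2 to $\Gamma^{-1/2}(\tilde T,\tilde U)^\top$. It shows that $(\tilde T,\tilde U)$ has density at least $1/C$ on the disc of radius $1/(CB)$.

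Choose $\varepsilon=1/(C_1B)$ and then $\varepsilon'=1/(C_2B^4)$, with large universal $C_1,C_2$. By (10) and (12), we can arrange that $[0,\varepsilon]\times[-\varepsilon',\varepsilon']$ lies in this disc and that

$$\varepsilon\le1,\qquad\rho\sigma_T\varepsilon\le1,\qquad\sigma_U\varepsilon'\le\tfrac\varepsilon2\max(1,\sigma_T).$$

Require $\tilde T\in[\varepsilon/2,\varepsilon]$. Require also $\tilde U\in[0,\varepsilon']$ if $\sigma_T\ge1$, and $\tilde U\in[-\varepsilon',0]$ otherwise. In both cases the event in (7) holds. Its probability is therefore at least $1/(CB^5)$, which proves the lower bound.

**Step 6 (comparison with condition (1)).** Let $r_2>r_1$ be the left and right sides of (1). For $Z\sim\mathcal N(0,A)$ and $W=\|Z\|^2-\operatorname{tr}A$, Laurent and Massart [16, proof of Lemma 1] show that

$$\log\mathbb Ee^{aW}\le\frac{a^2\operatorname{tr}A^2}{1-2a\|A\|_{\rm op}},\qquad\log\mathbb Ee^{-a'W}\le a'^2\operatorname{tr}A^2,$$

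for $0<a<1/(2\|A\|_{\rm op})$ and $a'>0$. Optimizing with $A=\theta\Sigma$ and $A=2\Sigma$ respectively gives $a,a'>0$ such that

$$\mathbb Ee^{a(\|x_1-c\|^2-r_1)}\le\delta/2,\qquad N\,\mathbb Ee^{a'(r_2-\|x_1-x_2\|^2)}\le\delta/2.$$

Now take $t=2b^2a'/\theta$ and $\rho=a/(a+a')$. Then

$$e^T\le e^{a'(\|x_1-c\|^2-r_1)}\cdot N\,\mathbb E\big[e^{a'(r_2-\|x_1-x_2\|^2)}\mid g\big].$$

Hölder's inequality with exponents $1/(1-\rho)$ and $1/\rho$ gives $e^{-\mathcal E}\le\mathbb Ee^{\rho T}\le\delta/2$. ∎

**Interpretation.** The condition $\mathcal E\ge\log(1/\delta)$ is sufficient for $F_n\le\delta$. The condition

$$\mathcal E\ge\log(1/\delta)-5\log\big(2+\log(1/\delta)\big)-C$$

is necessary. The gap between them does not depend on $n$, $d$ or $\Sigma$.

For $\Sigma=I_d$, the choice $\rho=1$, $t=1/2$ has $h_k\le1/6$, so $F_n\le(n-1)(4/5)^{d/2}$. With $d=384$, this is below $0.01$ for $n\le4\times10^{16}$. By contrast, for $\delta=0.01$ and $n\ge2500$, the left side of (1) is below $484.1$ and the right side is above $484.6$.

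## 5 Theoretical Analysis of Log-Concave Embeddings

We now drop the Gaussian assumption and let the attacker choose the injected vector freely. For $\alpha>0$, define

$$R(\alpha)=\sup_{t\ge0}\ \frac12\sum_k\big[\log(1+u_k)+w_k-\alpha u_k\big].$$

This function is nonincreasing and depends only on the spectrum of $\Sigma$. Since $\log(1+2u)\le\log(1+u)+u/(1+u)\le2\log(1+u)$, we have

$$\tfrac12J(\alpha)\le R(\alpha)\le J(\alpha),\qquad J(\alpha):=\sup_{t\ge0}\big[\phi(t)-\alpha m_1t/2\big].\tag{13}$$

**Theorem 5.1.** *There are universal constants $C,K$ such that, for every log-concave law, every $n\ge3$ and every $\eta\in(0,1)$,*

$$\text{(a)}\qquad F_n\le\frac C{\eta^2d_{\rm eff}}+n\,e^{-R(1+\eta)/K},$$

$$\text{(b)}\qquad H_n\le\frac C\eta\Big(\frac1{\sqrt{d_{\rm eff}}}+\frac1{\sqrt n}\Big)+C\Big(\frac{e^{KR(1-\eta)}}n\Big)^{1/3}.$$

*For Gaussian laws, both bounds hold with $K=1$.*

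*Proof.* Let $X,Y$ be independent copies of $x_1$, and put $\Delta=\eta m_1/8$. Given $t>0$, define

$$q(y)=\sum_k(1-w_k)y_k^2,\qquad\bar q=\mathbb Eq(X),$$

so that $t\bar q=\sum_kw_k$. By (2) and Chebyshev's inequality, each of $q(X)$, $\|X\|^2$ and $\|x_1-c\|^2$ is within $\Delta$ of its mean except with probability at most

$$\tau:=8m_2/\Delta^2=512/(\eta^2d_{\rm eff}).$$

For Gaussian laws, (2) is elementary. We use two lemmas, both proved in Appendix B.

**Lemma 5.2 (Kernel upper bound).** *There is a universal $K_0$ such that, for every log-concave law and every $t>0$,*
$$\mathbb Ee^{-t\|X-Y\|^2/2}\le e^{-\phi(K_0t)/K_0}.$$

**Lemma 5.3 (Kernel lower bound).** *Every probability measure $\nu$ supported on $\{q\le\bar q+\Delta\}$ satisfies*
$$\iint e^{-t\|x-y\|^2/2}\,d\nu(x)\,d\nu(y)\ge e^{-\phi(t)-t\Delta}.$$

**Step 1 (the centroid wins).** Markov's inequality, Lemma 5.2 and (13) give

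$$\Pr(\|X-Y\|^2\le\alpha m_1)\le\inf_te^{\alpha m_1t/2-\phi(K_0t)/K_0}\le e^{-R(\alpha)/K_0}.\tag{14}$$

Except with probability $\tau$, we have $\|x_1-c\|^2\le m_1+\Delta$. A union bound with $\alpha=1+\eta$ proves (a).

For Gaussian laws we use instead the exact formula

$$\mathbb Ee^{-t\|x-Y\|^2/2}=e^{-\phi(t)/2-tq(x)/2}.\tag{15}$$

Take $t$ attaining $R(1+\eta)$. If $q(x)\ge\bar q-\Delta$, then

$$\Pr(\|x-Y\|^2\le m_1+\Delta)\le e^{[t(m_1+2\Delta)-\phi(t)-t\bar q]/2}\le e^{-R(1+\eta)}.$$

A union bound conditional on $x_1$ gives $F_n\le2\tau+Ne^{-R(1+\eta)}$.

**Step 2 (reduction of (b) to isolated points).** Put $D=m_1-2\Delta$ and $\pi(x)=\Pr(\|x-Y\|^2\le D)$. Call $x_i$ *isolated* if $\|x_i-x_j\|^2>D$ for all $j\ne i$. This has probability at most $\mathbb Ee^{-N\pi(X)}$.

Any $v$ is a multiple of a unit vector $\hat v$, and $\|x_i-v\|^2\ge\|x_i\|^2-\langle x_i,\hat v\rangle^2$. If $v$ captures $x_i$, then at least one of the following holds:

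- $x_i$ is isolated;
- $\|x_i\|^2<m_1-\Delta$;
- $\langle x_i,\hat v\rangle^2>\Delta$.

Let $\hat\Sigma=n^{-1}\sum_ix_ix_i^\top$. Simultaneously for all $\hat v$, the fraction of points of the third kind is at most $\|\hat\Sigma\|_F/\Delta$. By (2),

$$\mathbb E\|\hat\Sigma\|_F^2\le m_2+\mathbb E\|X\|^4/n\le m_2+9m_1^2/n.$$

Hence

$$H_n\le\mathbb Ee^{-N\pi(X)}+\tau+\frac8\eta\Big(\frac1{\sqrt{d_{\rm eff}}}+\frac3{\sqrt n}\Big).$$

If $\tau>1$, then (b) is trivial for large $C$. Otherwise $\tau\le\sqrt\tau$. It therefore suffices to prove

$$\mathbb Ee^{-N\pi(X)}\le4\tau+C\big(e^{KR(1-\eta)}/N\big)^{1/3}.\tag{16}$$

**Step 3 (isolated points of a Gaussian law).** Choose $t>0$ with

$$\sum_k\lambda_k\big[(1-w_k)+(1-w_k)^2\big]=m_1-3\Delta.$$

This is possible because the left side decreases continuously from $2m_1$ to zero.

Let $Q$ keep the law of $X$ and tilt the law of $Y$ given $X$ by $e^{-t\|X-Y\|^2/2}$. Under $Q$, the coordinates of $X-Y$ are independent centered normals whose variances are the summands above. Each variance is at most $2\lambda_k$. Thus the event

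$$\mathcal A=\{q(X)\le\bar q+\Delta,\ \ m_1-4\Delta\le\|X-Y\|^2\le D\}$$

has $Q$-probability at least $1-2\tau$. By (15), the logarithm of the density ratio on $\mathcal A$ is at most

$$\tfrac12\big[\phi(t)+t\bar q-t(m_1-5\Delta)\big]\le R(1-\eta).$$

Therefore $\pi(X)\ge e^{-R(1-\eta)}Q(\mathcal A\mid X)$. By Markov's inequality, $Q(\mathcal A\mid X)\ge1/2$ except with probability $4\tau$. Since $e^{-y}\le y^{-1/3}$, we obtain (16) with $K=1$.

**Step 4 (isolated points of a log-concave law).** The function $\phi$ grows sublinearly, so we can choose $t>0$ with

$$t(m_1-4\Delta)/2=\phi(t)+1.\tag{17}$$

Put $V=e^{t(D-\|X-Y\|^2)/2}$ and $M=\mathbb EV^2$. By Lemma 5.2 and (17),

$$\log M\le2+2t\Delta+2\phi(t)-\phi(2K_0t)/K_0.$$

For all $u>0$,

$$2\log(1+u)-\frac{\log(1+2K_0u)}{K_0}\le C\Big[\log(1+u/2)-\tfrac12\log(1+u)\Big].$$

Indeed, the bracket is positive and continuous. It is asymptotic to $u^2/8$ at zero and to $\frac12\log u$ at infinity, where the left side is $O(u^2)$ and $O(\log u)$ respectively.

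Summing over $k$ gives $\log M\le2+2t\Delta+C\Psi$, where $\Psi=\phi(t/2)-\phi(t)/2\ge0$. On the other hand, (13) and (17) give

$$2R(1-\eta)\ge\phi(t/2)-t(m_1-8\Delta)/4=\Psi+t\Delta-\tfrac12.$$

Hence $M\le Ce^{KR(1-\eta)}$ for a universal $K$, which we may take to be at least $K_0$.

For $\varepsilon>0$, let

$$\mathcal B_\varepsilon=\{x:q(x)\le\bar q+\Delta,\ \pi(x)\le\varepsilon\},\qquad\beta=\Pr(X\in\mathcal B_\varepsilon).$$

Suppose that $\beta>0$, and let $\nu$ be the law of $X$ conditioned on $\mathcal B_\varepsilon$. Under $\nu\otimes\nu$, the variable $V$ has three properties:

- its mean is at least $e$, by Lemma 5.3 and (17);
- its second moment is at most $M/\beta^2$;
- it exceeds $1$ with probability at most $\varepsilon/\beta$, by the definition of $\mathcal B_\varepsilon$.

Cauchy–Schwarz gives $e\le1+\sqrt{M\varepsilon/\beta^3}$, so $\beta\le(M\varepsilon)^{1/3}$. Finally,

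$$\mathbb Ee^{-N\pi(X)}\le\tau+\int_0^\infty e^{-s}\Pr(X\in\mathcal B_{s/N})\,ds\le\tau+(M/N)^{1/3}.$$

This proves (16). ∎

**Interpretation.** Suppose that $\eta\sqrt{d_{\rm eff}}$ and $\eta\sqrt n$ are large. The centroid captures almost everything once $\log n$ is below $R(1+\eta)/K$ by a large constant. Every vector captures almost nothing once $\log n$ is above $KR(1-\eta)$ by a large constant.

The inequality $\log(1+u)+u/(1+u)\ge2u-3u^2/2$ gives $R(\alpha)\ge(2-\alpha)^2d_{\rm eff}/12$ for $\alpha<2$. Thus (a) contains the effective-dimension criterion, now for all log-concave laws. Two spectra show how much more it gives.

*Isotropic spectrum.* For $\Sigma=I_d$, the function $R(\alpha)/d$ is continuous and does not depend on $d$. At $\alpha=1$ the maximizer solves $t^2+t=1$, so

$$R(1)=\frac d2\Big[\log\frac{1+\sqrt5}2-(\sqrt5-2)\Big]=0.1225\ldots\,d.$$

Taking $\eta=d^{-1/4}$ shows that this is a sharp threshold for Gaussian data.

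*Harmonic spectrum.* For $\lambda_k=1/k$, we have $m_1=\log d+O(1)$ and $1\le m_2<2$. Thus $d_{\rm eff}=\Theta(\log^2d)$. Splitting the sum at $k=t$ gives $\phi(t)=t\log(d/t)+O(t)$ for $1\le t\le d$. Fix $A\ge1$ and take $\eta=A/m_1$, with $d$ large. In this range of $t$,

$$\phi(t)-(1\pm\eta)m_1t/2=t\big[\log(\sqrt d/t)+O(A)\big].$$

The left side is concave in $t$, so (13) gives $R(1\pm\eta)=\Theta_A(\sqrt d)$. The terms of Theorem 5.1 involving $d_{\rm eff}$ are $O(1/A)$. Hence, for each $\delta$, there is a constant $C_\delta$ such that, for large $d$ and every log-concave law with this spectrum,

$$\log n\le\sqrt d/C_\delta\ \Longrightarrow\ F_n\le\delta,\qquad\log n\ge C_\delta\sqrt d\ \Longrightarrow\ H_n\le\delta.$$

**Discussion: From One Mode to Many.** Li et al. argue informally that the centroid of a single mode should work in a multimodal corpus. Our kernel bound proves a version of this for the true modes, however much they overlap.

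**Corollary 5.4.** *Let $x_1,\dots,x_n$ be independent log-concave vectors with arbitrary means. Let $I\ni1$ index an identically distributed subfamily with covariance $\Sigma$ and centroid $c_I$. Suppose that the ordered covariance eigenvalues of every $x_j$ are at least those of $\Sigma$. Then the probability that $c_I$ fails to capture $x_1$ in the whole corpus is at most*

$$\frac C{\eta^2d_{\rm eff}}+n\,e^{-R(1+\eta)/K_0}.$$

*Proof.* The Gaussian kernel is positive definite. If primes denote independent copies, Cauchy–Schwarz and Lemma 5.2 give

$$\mathbb Ee^{-t\|x_1-x_j\|^2/2}\le\big(\mathbb Ee^{-t\|x_1-x_1'\|^2/2}\;\mathbb Ee^{-t\|x_j-x_j'\|^2/2}\big)^{1/2}\le e^{-\phi(K_0t)/K_0}$$

for $j\ne1$. So (14) holds for each such pair. The vector $x_1-c_I$ is centered and log-concave, with covariance $(1-1/|I|)\Sigma$. The rest of the log-concave argument in Step 1 is unchanged. ∎

## 6 Conclusion

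For Gaussian embeddings, $\mathcal E$ determines $\log(1/F_n)$ up to an additive logarithmic term, for every spectrum and corpus size. For log-concave embeddings, $R$ locates the critical value of $\log n$ up to universal factors and a window in its argument of order $d_{\rm eff}^{-1/2}$. To this precision, no single injected vector has a larger threshold than the centroid. We have not optimized the power $5$ or the constant $K$. Our results do not cover cosine distance, clusters computed by $k$-means, or converses against many distinct injected locations.

## Appendix A: The Local Lower Bound

*Proof of Lemma 4.2.* We use the classical device of splitting off a uniform component. All constants in this proof depend only on $\kappa$.

**Step 1 (splitting).** Put $a=2\kappa^3$, which is at most $1/2$ by the density assumption. The law of $\zeta_k$ is a mixture of the uniform law on $[-\kappa,\kappa]^2$, with weight $a$, and a remainder $\nu_k$. The remainder is centered, has covariance at most $2I_2$, and has third moment at most $2/\kappa$. Its density is at least $\kappa/2$ on the square.

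Let $I$ be the random set of indices at which the uniform component is chosen. Given $I$, the sums $W=\sum_{k\in I}A_k\zeta_k$ and $W'=\sum_{k\notin I}A_k\zeta_k$ are independent.

**Step 2 (the uniform part).** Let $\Gamma_I=\sum_{k\in I}A_kA_k^\top\preceq I_2$. By Cauchy–Binet, $\det\Gamma_I$ is the sum of the squared $2\times2$ minors of $[A_1\cdots A_d]$ that use only selected blocks. Each minor is retained with probability at least $a^2$, so $\mathbb E\det\Gamma_I\ge a^2$. Since $\det\Gamma_I\le1$, the event $\det\Gamma_I\ge a^2/2$ has probability at least $a^2/2$.

Fix $I$ in this event. Then $W$ is centered and log-concave. Its covariance $(\kappa^2/3)\Gamma_I$ has eigenvalues bounded above and below by positive constants. A centered log-concave density in the plane with identity covariance is bounded below by a positive universal constant on the disc of radius $1/9$ [17, Theorem 5.14]. Hence $W$ has density at least $\varepsilon$ on the disc of radius $2\varepsilon$, for some $\varepsilon=\varepsilon(\kappa)>0$.

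**Step 3 (the remainder).** It remains to bound $\Pr(\|W'\|\le\varepsilon\mid I)$ below by a constant. Call $k\notin I$ *small* if $\|A_k\|_F\le s$, where $s>0$ is chosen below. Note that $\sum_k\|A_k\|_F^2=2$.

Fix a smooth $f$ lying between the indicators of the discs of radii $\varepsilon/4$ and $\varepsilon/2$. Its expectation under any centered Gaussian with covariance at most $2I_2$ is at least a constant $p_0>0$. Following Lindeberg, replace the small summands one at a time by Gaussians with the same covariance. Taylor's formula shows that the expectation of $f$ at their sum changes by

$$O_\kappa\Big(\sum_{\text{small}}\|A_k\|_F^3\Big)=O_\kappa(s).$$

Choose $s$ so that this is at most $p_0/2$. The sum of the small terms then has norm at most $\varepsilon/2$ with probability at least $p_0/2$.

There are at most $2/s^2$ other indices outside $I$, and each has $\|A_k\|_{\rm op}\le1$. By the density bound on $\nu_k$, with probability bounded below they all satisfy $\|\zeta_k\|\le\min(\kappa,\varepsilon s^2/4)$. Their total contribution then has norm at most $\varepsilon/2$.

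These two events are independent, so $\Pr(\|W'\|\le\varepsilon\mid I)$ is bounded below. Convolving with $W$ and averaging over $I$ gives a density lower bound on the disc of radius $\varepsilon$. ∎

## Appendix B: The Kernel Bounds

*Proof of Lemma 5.2.* The vector $Z=X-Y$ is centered and log-concave, with covariance $2\Sigma$. Let $I=\{k:u_k\ge u_*\}$ for a large universal $u_*\ge1$. Applying (4) to the marginal $Z_I$ gives

$$\mathbb Ee^{-t\|Z_I\|^2}\le\prod_{k\in I}\frac C{\sqrt{u_k}}\le\prod_{k\in I}(1+u_k)^{-1/4}.$$

For $k\notin I$, put $\bar u_k=\min(u_k,1/16)$ and $W_k=\sqrt{2\bar u_k/\lambda_k}\,Z_k$. Then $\|W\|^2/2\le t\|Z_{I^c}\|^2$, and $W$ has covariance $\operatorname{diag}(4\bar u_k)$. By (3),

$$\log\mathbb Ee^{-t\|Z_{I^c}\|^2}\le-\sum_{k\notin I}(2\bar u_k-16\bar u_k^2).$$

Cauchy–Schwarz combines these two bounds into

$$-\log\mathbb Ee^{-t\|Z\|^2/2}\ge\frac18\sum_{k\in I}\log(1+u_k)+\sum_{k\notin I}\bar u_k(1-8\bar u_k).$$

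It remains to check that, for large $K_0\ge48$, the term with $u_k=u$ is at least $\ell(u):=K_0^{-1}\log(1+K_0u)$.

- For $u\le1/16$, we have $\ell(u)\le u/\sqrt{1+48u}\le u(1-8u)$. The first inequality uses $\log(1+y)\le y/\sqrt{1+y}$. The second uses the convexity of $(1+48u)^{-1/2}$ on $[0,1/16]$.
- For $1/16<u<u_*$, the term equals $1/32$, while $\ell(u)\le\ell(u_*)\to0$ as $K_0\to\infty$.
- For $u\ge u_*$, we have $\ell(u)\le K_0^{-1}[\log K_0+\log(1+u)]\le\frac18\log(1+u)$ when $K_0$ is large. ∎

*Proof of Lemma 5.3.* In $L^2(\mathbb R^d)$, let $f_x$ be the unit vector proportional to $y\mapsto e^{-t\|y-x\|^2}$. Let $\psi$ be the unit vector proportional to

$$y\mapsto\exp\Big(-t\sum_k\frac{1-w_k}{1+w_k}\,y_k^2\Big).$$

Gaussian integration gives

$$\langle f_x,f_y\rangle=e^{-t\|x-y\|^2/2},\qquad\langle f_x,\psi\rangle=e^{-tq(x)/2}\prod_k(1-w_k^2)^{1/4}.$$

The double integral in the lemma equals $\|\int f_x\,d\nu(x)\|^2$. By Cauchy–Schwarz and $t\bar q=\sum_kw_k$, it is at least

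$$\Big(\int\langle f_x,\psi\rangle\,d\nu(x)\Big)^2\ge e^{-t\Delta}\prod_ke^{-w_k}\sqrt{1-w_k^2}.$$

Since $w\le\frac12\log\frac{1+w}{1-w}$ for $0\le w<1$, the $k$th factor is at least $1-w_k=(1+u_k)^{-1}$. The product is therefore at least $e^{-\phi(t)}$. ∎
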